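# The green test of the Volume Algorithm: a threshold for acceleration on smooth duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the form given to it by Bahiense, Maculan and Sagastizábal, the Volume Algorithm (VA) moves its stability center only at green iterations, when the new supergradient makes an acute angle with the search direction. We ask whether this test makes VA an accelerated method when the dual function is smooth and strongly concave, with known constants and condition number $\kappa$. We consider a three-parameter family of stepsize rules driven by the color of the iterations, and take the worst case over all initial centers and directions. In this family the best asymptotic complexity of VA is $\Theta(\kappa^{2/3})$ iterations per digit. Constant parameters already give $O(\kappa^{5/6})$. The green test is critical: relaxing it by a fixed margin, or accepting every ascent, forces $\Omega(\kappa)$, while tightening it by a fixed margin gives the optimal order $\sqrt\kappa$. The upper bounds need only concavity, smoothness and quadratic growth, so they apply to quadratically regularized linear programs.

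**Key words.** volume algorithm – null steps – heavy-ball method – acceleration

## 1. Introduction

Consider a feasible problem
$$\min\ \langle c,x\rangle+\tfrac\delta2\|x\|^2\quad\text{subject to}\quad Ax=b,\ \ x\in\Psi, \tag{1}$$
where $\Psi$ is a polyhedron, and let $\theta$ be the dual function obtained by relaxing $Ax=b$. The Volume Algorithm of Barahona and Anbil [2] keeps a center $\hat\pi_t$ and an averaged direction $w_t$. It computes
$$\pi_t=\hat\pi_t+s_tw_t,\qquad v_t\in\partial\theta(\pi_t),\qquad w_{t+1}=\alpha_tv_t+(1-\alpha_t)w_t. \tag{2}$$
The statement of VA in [1, Section 3.1] has two distinctive features:

- the center moves to $\pi_t$ only if $\langle v_t,w_t\rangle>0$, whereas in [2] it moves after any ascent;
- a null step leaves the center in place, but does not discard $w_t$.

Thus VA is a heavy-ball method [14] that may refuse a step and still keep its momentum. Both papers treat $\delta=0$. For $\delta>0$ the dual function is smooth, and one can ask: *does the refusal make the momentum accelerate?*

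Earlier work gives little reason to expect so. With constant parameters, the heavy-ball method needs order $\kappa$ iterations per digit on smooth strongly convex functions. This was proved by Goujaud, Taylor and Dieuleveut [3], and the sharp constant was found by Hernanz [5]. A partial acceleration is known when the Hessian is Lipschitz [4]. The sign of $\langle v_t,w_t\rangle$ also drives restart and reset schemes [13, 7], where it is used to erase or damp the momentum. For the classical proximal bundle method, the bounds for smooth problems have the order of those for the gradient method [9]. Accelerated methods of bundle type exist [6, 10], but they rely on function values. We are not aware of a published rate for VA on smooth duals.

We answer the question by embedding the green test in the family
$$s_t\langle v_t,w_t\rangle>\tau h\|v_t\|^2,\qquad |\tau|\le\tfrac14, \tag{3}$$
where $h=\alpha_ts_{t+1}$ is the weight that a new gradient receives in the next move. The stepsizes follow the *color rules* of Section 3, which include constant $s_t$ and $\alpha_t$. For the best color rule, the worst-case asymptotic number of iterations per digit is as follows (Theorem 3).

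| The center moves when | Iterations per digit |
|---|---|
| $\theta(\pi_t)>\theta(\hat\pi_t)$ | $\Omega(\kappa)$ |
| (3) holds, $\tau<0$ | $\Omega(\lvert\tau\rvert\kappa)$ |
| (3) holds, $\tau=0$ (the test of [1]) | $\Theta(\kappa^{2/3})$ |
| (3) holds, $\tau>0$ | $\Theta(\min\{\kappa^{2/3},\sqrt{\kappa/\tau}\})$ |

So the decision in [1] to treat yellow iterations as null steps changes the order of complexity. Moreover, for $\tau=1/4$, constant parameters attain the order $\sqrt\kappa$ of Nesterov's method, which no first-order method can improve [12]. The resulting algorithm has monotone centers, makes one oracle call per iteration, and uses neither function values nor restarts.

Section 2 collects facts on smooth duals. Section 3 states the algorithm, and Section 4 estimates the effect of each kind of step. Section 5 proves the rates, including primal recovery. Section 6 gives the lower bounds.

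## 2. A few facts on smooth duals

### 2.1. The regularized dual problem

We suppose that $\theta:\mathbb R^m\to\mathbb R$ is concave, has an $L$-Lipschitz gradient, and attains its maximum $\theta^\star$ on a set $\mathcal P^\star$. We also assume quadratic growth on the initial level set:
$$\theta^\star-\theta(\pi)\ge\tfrac\mu2\operatorname{dist}(\pi,\mathcal P^\star)^2\quad\text{whenever }\theta(\pi)\ge\theta(\hat\pi_1). \tag{4}$$
This holds if $\theta$ is $\mu$-strongly concave. We set $\kappa:=L/\mu$ and, decreasing $\mu$ if necessary, take $\kappa\ge2$.

For (1) with $\delta>0$, the Lagrangian has a unique minimizer $x(\pi)$ over $\Psi$, and $\nabla\theta(\pi)=Ax(\pi)-b$ is Lipschitz with $L=\|A\|^2/\delta$. The function $\theta$ is piecewise quadratic. A convex piecewise quadratic function that attains its minimum has quadratic growth on each of its level sets [8], so (4) holds for some $\mu>0$. If $x^\star$ solves (1), strong convexity of the Lagrangian gives
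$$\tfrac\delta2\|x(\pi)-x^\star\|^2\le\theta^\star-\theta(\pi). \tag{5}$$
If the unregularized linear program is solvable and $\delta$ is small enough, $x^\star$ solves it too [11].

### 2.2. Two inequalities

If $F$ is convex with an $\ell$-Lipschitz gradient, then for all $p,p'$ [12, Theorem 2.1.5]
$$\tfrac1{2\ell}\|\nabla F(p')-\nabla F(p)\|^2\le F(p')-F(p)-\langle\nabla F(p),p'-p\rangle\le\tfrac\ell2\|p'-p\|^2. \tag{6}$$
When $\ell\le1$ and $p^+=p-\nabla F(p)$, the left inequality, linearized at $p^+$, yields
$$2F(p^+)+\|\nabla F(p^+)\|^2\le2F(p)-\|\nabla F(p)\|^2. \tag{7}$$

## 3. On color rules

### 3.1. The algorithm VA($\tau$)

The description in [1] leaves $s_t$ and $\alpha_t$ free. A *color rule* fixes them through three numbers, $h>0$ and $0<\eta\le\gamma\le1$.

STEP 0. Choose $\hat\pi_1$, $w_1$ and $s_1>0$, and set $t=1$. For (1), choose also $z_1\in\Psi$.

STEP 1. Let $\pi_t=\hat\pi_t+s_tw_t$ and $v_t=\nabla\theta(\pi_t)$.

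STEP 2. If (3) holds, make a *serious step*: $\hat\pi_{t+1}=\pi_t$ and $a_t=\gamma$. Otherwise make a *null step*: $\hat\pi_{t+1}=\hat\pi_t$ and $a_t=\eta$.

STEP 3. Set $s_{t+1}=(1-a_t)s_t+h$ and $\alpha_t=h/s_{t+1}$, and update $w_{t+1}$ by (2). For (1), let $z_{t+1}=\alpha_tx(\pi_t)+(1-\alpha_t)z_t$. Increase $t$ and return to Step 1. □

For $\tau=0$, (3) is equivalent to test (13) of [1], because it implies ascent by concavity. If $\eta=\gamma$ and $s_1=h/\gamma$, the parameters are constant: $s_t=h/\gamma$ and $\alpha_t=\gamma$. We allow any $w_1$, and in particular the choice $w_1=\nabla\theta(\hat\pi_1)$ of [1].

### 3.2. Some basic relations

We work with the convex function $f:=h(\theta^\star-\theta)\ge0$, whose constants are $\ell:=hL$ and $\nu:=h\mu$. Write
$$f_t=f(\pi_t),\quad \hat f_t=f(\hat\pi_t),\quad g_t=\nabla f(\pi_t),\quad\hat g_t=\nabla f(\hat\pi_t),$$
$$d_t=s_tw_t,\qquad K_t=\|d_t\|^2,\qquad\rho_t=\langle g_t,d_t\rangle .$$
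The algorithm becomes
$$\pi_t=\hat\pi_t+d_t,\qquad d_{t+1}=(1-a_t)d_t-g_t,\qquad t\text{ is serious}\iff\rho_t<-\tau\|g_t\|^2. \tag{8}$$
We measure the error by $\Delta_t:=\hat f_t+K_t$. For (1) with $w_1=Az_1-b$, the vector $w_t=Az_t-b$ is the primal residual. Hence $\Delta_t$ accounts for both the dual gap and primal infeasibility.

Until the end of Section 5 we assume
$$\ell\le\tfrac12,\qquad0<\eta\le\gamma\le\tfrac12,\qquad0\le\tau\le\tfrac14. \tag{9}$$
Let $e_t:=\hat f_t-f_t+\rho_t$ be the linearization error at the center. By (6), $\|\nabla f\|^2\le f$ everywhere, and
$$\|g_t-\hat g_t\|^2\le e_t\le\tfrac14K_t,\qquad \|g_t\|^2\le f_t\le\tfrac32\hat f_t+\tfrac34K_t. \tag{10}$$
The gain $D_t:=\hat f_t-\hat f_{t+1}$ vanishes at null steps. At serious steps $\rho_t<0$, so
$$D_t=e_t-\rho_t\ge\max\{e_t,-\rho_t\}>0. \tag{11}$$

We call iteration $t$ *fresh* if $t\ge2$ and iteration $t-1$ was serious. In that case $\hat g_t=g_{t-1}$ and $\langle\hat g_t,d_t\rangle=(1-\gamma)\rho_{t-1}-\|\hat g_t\|^2\le-\|\hat g_t\|^2$. Therefore
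$$\rho_t+\|\hat g_t\|^2\le\langle g_t-\hat g_t,d_t\rangle\le\sqrt{e_tK_t}\qquad\text{if $t$ is fresh}. \tag{12}$$

## 4. Towards an energy estimate

The term $-g_t$ in (8) can increase $K_t$ without any gain in $\theta$. To control this effect we use the corrected kinetic energy
$$J_t:=\begin{cases}K_t&\text{if $t$ is fresh},\\ (1+\eta)K_t+2(f_t-\hat f_t)+\|g_t+\eta d_t\|^2&\text{otherwise}.\end{cases}$$

### 4.1. Null steps

Let $F:=f+\frac\eta2\|\cdot-\hat\pi_t\|^2$, which has a $1$-Lipschitz gradient. By (8), a null step gives $\pi_{t+1}=\pi_t-\nabla F(\pi_t)$. So a run of null steps is the gradient method applied to $F$.

**Lemma 1.** *Let $t$ be a null step and $S_t:=J_t-K_t+2e_t$. Then*
$$J_{t+1}\le(1-\eta)K_t-2e_t=J_t-\eta K_t-S_t,\qquad S_t\ge0,\qquad\tfrac\gamma2\rho_t\le S_t+\tfrac{\gamma^2}{32}K_t.$$

*Proof.* Let $q_t:=\nabla F(\pi_t)=g_t+\eta d_t$. Since $t+1$ is not fresh, (7) gives
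$$J_{t+1}=K_{t+1}+2(F(\pi_{t+1})-\hat f_t)+\|\nabla F(\pi_{t+1})\|^2\le K_{t+1}+2(F(\pi_t)-\hat f_t)-\|q_t\|^2 .$$
The first claim follows by substituting
$$K_{t+1}=(1-2\eta)K_t-2\rho_t+\|q_t\|^2,\qquad 2(F(\pi_t)-\hat f_t)=2\rho_t-2e_t+\eta K_t.$$

If $t$ is fresh, then $S_t=2e_t\ge0$, and (12) gives $\frac\gamma2\rho_t\le\frac\gamma2\sqrt{e_tK_t}\le2e_t+\frac{\gamma^2}{32}K_t$.

Otherwise $S_t=2\rho_t+\eta K_t+\|q_t\|^2\ge(2+2\eta)\rho_t+\|g_t\|^2$. If $\rho_t\ge0$, this is at least $2\rho_t$. If $\rho_t<0$, it is nonnegative, because $\rho_t\ge-\frac14\|g_t\|^2$ at a null step. In both cases the last two claims hold. □

### 4.2. Serious steps

**Lemma 2.** *Let $t$ be a serious step. Then*
$$J_{t+1}\le J_t-(2\gamma-\gamma^2)K_t+4D_t+Z_t,$$
*where $Z_t:=\min\{2\sqrt{D_tK_t},\,D_t/\tau\}$ if $t$ is fresh, with $D_t/0=+\infty$, and $Z_t:=0$ otherwise.*

*Proof.* Here $J_{t+1}=K_{t+1}=(1-\gamma)^2K_t-2(1-\gamma)\rho_t+\|g_t\|^2$.

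If $t$ is not fresh, then $J_t\ge K_t-2D_t+2\eta\rho_t+\|g_t\|^2$. Subtract, and note that $-2(1-\gamma+\eta)\rho_t\le2D_t$ by (11).

If $t$ is fresh, then $J_{t+1}-J_t\le-(2\gamma-\gamma^2)K_t+2D_t+\|g_t\|^2$. The test gives $\tau\|g_t\|^2\le D_t$. Moreover, by (10), (12) and (11),
$$\|g_t\|^2\le2\|\hat g_t\|^2+2e_t\le2(e_t-\rho_t)+2\sqrt{e_tK_t}\le2D_t+2\sqrt{D_tK_t}.\qquad\square$$

The term $Z_t$ is the source of the threshold. It is bounded by a multiple of the gain when $\tau>0$, but only through the square root of the gain when $\tau=0$.

### 4.3. Drift towards the solution set

Let $r_t:=\hat\pi_t-\operatorname{proj}(\hat\pi_t)$, where $\operatorname{proj}$ is the projection onto $\mathcal P^\star$, and let $u_t:=-\langle d_t,r_t\rangle$.

**Lemma 3.** *The following hold:*

*(i) at a serious step, $u_{t+1}\ge(1-\gamma)(u_t-K_t)+f_t$ and $\|r_{t+1}\|^2\le\|r_t\|^2-2u_t+K_t$;*

*(ii) at a null step, $u_{t+1}\ge(1-\eta)u_t+f_t-\rho_t$ and $r_{t+1}=r_t$;*

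*(iii) at every step, $\max\{\|r_t\|,\|r_{t+1}\|\}\le\sqrt{2f_t/\nu}+\|d_t\|$.*

*Proof.* By convexity, $\langle g_t,\pi_t-p\rangle\ge f_t$ for all $p\in\mathcal P^\star$.

[(i)] We have $\langle g_t,r_{t+1}\rangle\ge f_t$. Since $I-\operatorname{proj}$ is nonexpansive, $\langle d_t,r_{t+1}\rangle\le-u_t+K_t$. Now use (8). The second inequality is $\|r_{t+1}\|\le\|r_t+d_t\|$.

[(ii)] Use (8) and $\langle g_t,r_t\rangle=\langle g_t,\pi_t-\operatorname{proj}(\hat\pi_t)\rangle-\rho_t\ge f_t-\rho_t$.

[(iii)] If $f_t\ge\hat f_t$, the step is null and we apply (4) at $\hat\pi_t$. Otherwise we apply (4) at $\pi_t$, which is within $\|d_t\|$ of both centers. □

## 5. Rates of convergence

### 5.1. The main estimate

**Theorem 1.** *Let $\theta$ be as in Section 2.1. Suppose (9) holds, together with $\gamma^2\le\eta$ and $\gamma\eta\le\nu/2$. Let $\chi:=\min\{\eta,\ \gamma\max(\gamma,2\tau)\}$. Then, from any starting point, VA($\tau$) satisfies*
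$$\Delta_t\le\frac{27\gamma}\chi\Big(1+\frac\chi{44}\Big)^{-t}\Delta_1\qquad\text{for all }t\ge1 .$$

*Proof.* Define levels by $H_1:=\hat f_1$ and
$$H_{t+1}:=\begin{cases}f_t&\text{if $t$ is serious},\\ \min\{H_t,\ f_t+\frac\eta2K_t\}&\text{if $t$ is null}.\end{cases}$$
Thus $H_t$ is the least of $\hat f_t$ and the values $F(\pi_j)$ at the earlier null steps $j$ made with the current center. By (7), $F(\pi_t)\le F(\pi_j)$ for these $j$. It follows that $f_t\le H_t$ at a serious step, so $H_t$ is nonincreasing. At a fresh serious step it decreases by exactly $D_t$.

Let $\Lambda:=2/\max(\gamma,2\tau)$ and
$$W_t:=\tfrac\gamma2\|r_t\|^2-u_t,\qquad\mathcal E_t:=J_t+4\hat f_t+\Lambda H_t+\tfrac\gamma2W_t .$$
(The term $W_t$ plays the role of the distance term in Nesterov's analysis [12].) Since $J_t+2\hat f_t\ge K_t$ and $\frac\gamma2W_t\ge-\frac14K_t$, we have
$$\mathcal E_t\ge\tfrac34\Delta_t. \tag{13}$$

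We claim that
$$\mathcal E_{t+1}\le\mathcal E_t-\tfrac14(\eta K_t+\gamma f_t). \tag{14}$$
At a serious step, $Z_t\le\frac\gamma2K_t+\Lambda(H_t-H_{t+1})$, and Lemma 3(i) gives $W_{t+1}\le W_t+K_t-f_t$. By Lemma 2,
$$\mathcal E_{t+1}-\mathcal E_t\le-(\gamma-\gamma^2)K_t-\tfrac\gamma2f_t,$$
which implies (14). At a null step, Lemma 3(ii) gives $W_{t+1}\le W_t+\eta u_t-f_t+\rho_t$, and Lemma 3(iii) gives
$$\eta u_t\le\eta K_t+\eta\sqrt{2K_tf_t/\nu}\le(\eta+\eta^2/\nu)K_t+\tfrac12f_t .$$
By Lemma 1,
$$\mathcal E_{t+1}-\mathcal E_t\le-\Big(\eta-\frac{\gamma\eta}2-\frac{\gamma\eta^2}{2\nu}-\frac{\gamma^2}{32}\Big)K_t-\frac\gamma4f_t .$$
The bracket is at least $\eta(1-\frac14-\frac14-\frac1{32})$, so (14) holds again.

Next we bound $\mathcal E_{t+1}$ from above. By (8) and (10), $K_{t+1}\le2K_t+2f_t$. At a null step, $\hat f_{t+1}=f_t-\rho_t+e_t\le\frac54f_t+\frac14K_t$. Using also Lemmas 1 and 3(iii), we obtain for either kind of step
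$$J_{t+1}\le2K_t+2f_t,\qquad4\hat f_{t+1}\le K_t+5f_t,\qquad\Lambda H_{t+1}\le K_t+\Lambda f_t,$$
$$\tfrac\gamma2W_{t+1}\le\tfrac14K_{t+1}+\tfrac{\gamma^2}2\|r_{t+1}\|^2\le\tfrac34K_t+\big(\tfrac12+\tfrac{2\gamma^2}\nu\big)f_t .$$
Now $\chi\le\eta\le\gamma$, $\Lambda\le2\gamma/\chi$ and $2\gamma^2/\nu\le\gamma/\chi$. Adding up,
$$\mathcal E_{t+1}\le\tfrac{11}\chi(\eta K_t+\gamma f_t). \tag{15}$$
Together, (14) and (15) give $(1+\chi/44)\mathcal E_{t+1}\le\mathcal E_t$. By (15) and (10), $\mathcal E_2\le\frac{77\gamma}{4\chi}\Delta_1$. With (13), this proves the bound for $t\ge2$. It is trivial for $t=1$. □

**Corollary 1.** *Let $h=1/(2L)$.*

*(i) For $0\le\tau\le\frac14$, take $\gamma=\min\{(4\kappa)^{-1/3},(8\tau\kappa)^{-1/2}\}$ and $\eta=\gamma\max(\gamma,2\tau)$. Then Theorem 1 applies with*
$$\chi=\max\big\{(4\kappa)^{-2/3},\ \sqrt{\tau/(2\kappa)}\big\}.$$

*(ii) Take the constants $s_t=1/\sqrt{\mu L}$ and $\alpha_t=\alpha=1/(2\sqrt\kappa)$, and move the center when $\langle v_t,w_t\rangle>\frac\alpha4\|v_t\|^2$. Then*
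$$\Delta_t\le54\Big(1+\frac1{176\sqrt\kappa}\Big)^{-t}\Delta_1 .$$

*Proof.* Case (ii) corresponds to $\tau=\frac14$ and $\gamma=\eta=\alpha$, so that $\chi=\gamma/2$. In both cases $\gamma\eta=1/(4\kappa)=\nu/2$, and the other hypotheses are immediate. □

### 5.2. The green test with constant parameters

For $\tau=0$, Corollary 1(i) uses $\eta=\gamma^2$, so the stepsize varies with the color. Acceleration does not depend on this device. From now on, $C$ denotes absolute constants.

**Theorem 2.** *Let $\theta$ be as in Section 2.1, and let $\tau=0$, $h=1/(2L)$ and $\gamma=\eta=(4\kappa)^{-1/3}$. Then, from any starting point,*
$$\Delta_t\le C\kappa^{1/3}\exp\big(-t/(C\kappa^{5/6})\big)\,\Delta_1 .$$

*Proof.* Define $\omega_1:=\sqrt{2\max(J_1,0)}$ and $\omega_{t+1}:=(1-\frac\gamma4)\omega_t+2\sqrt{D_t}$. We show by induction that $J_t\le\omega_t^2$, and that $J_t\le(1-\frac\gamma2)\omega_t^2$ if $t$ is not fresh.

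- At a null step, Lemma 1 gives $J_{t+1}\le(1-\gamma)(K_t-2e_t)\le(1-\gamma)J_t\le(1-\frac\gamma2)\omega_{t+1}^2$.
- At a serious step that is not fresh, Lemma 2 gives $J_{t+1}\le(1-\frac\gamma2)\omega_t^2+4D_t\le\omega_{t+1}^2$.
- At a fresh serious step, Lemma 2 gives $J_{t+1}\le((1-\gamma)\sqrt{K_t}+2\sqrt{D_t})^2\le\omega_{t+1}^2$.

At null steps $K_t\le2(K_t-2e_t)\le2J_t$, and at serious steps $K_t\le J_t+2D_t$. Hence $\|d_t\|\le2\omega_{t+1}$ for all $t$.

By convexity of the square, $\omega_{t+1}^2\le(1-\frac\gamma4)\omega_t^2+\frac{16}\gamma D_t$. Therefore
$$\Phi_t:=\hat f_t+\tfrac\gamma{16}\omega_t^2\qquad\text{satisfies}\qquad\Phi_{t+1}\le\Phi_t-\tfrac{\gamma^2}{64}\omega_t^2. \tag{16}$$
We have $\Phi_1\le C\Delta_1$ by (10), and $\Delta_t\le65\Phi_t/\gamma$. So it suffices to show that $\Phi_t$ is halved every $C\gamma^{-5/2}$ iterations.

Fix $t_0$ with $\Phi:=\Phi_{t_0}>0$. By (16), (4) and $\nu=2\gamma^3$, for $t\ge t_0$,
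$$\sum_{j\ge t_0}K_j\le\frac{256\,\Phi}{\gamma^2},\qquad\omega_t^2\le\frac{16\,\Phi}\gamma,\qquad\|r_t\|^2\le\frac\Phi{\gamma^3},\qquad|u_t|\le\frac{8\,\Phi}{\gamma^2}.$$
Suppose that $\hat f_{t_0+T}>\Phi/4$. The sums below run over $t_0\le t<t_0+T$.

By Lemma 3 and (10), $u_{t+1}\ge(1-\gamma)u_t+\hat f_{t+1}-K_t$ for both kinds of step. So the deficit $\xi_t:=\max\{0,\frac\Phi{4\gamma}-u_t\}$ satisfies $\xi_{t+1}\le(1-\gamma)\xi_t+K_t$, and consequently $\sum\xi_t\le C\Phi/\gamma^3$.

Let $N$ be the number of serious steps in the range. Summing the second inequality of Lemma 3(i), we get
$$\frac{N\Phi}{4\gamma}\le\sum_{t\text{ serious}}(u_t+\xi_t)\le\tfrac12\|r_{t_0}\|^2+\tfrac12\sum K_t+\sum\xi_t\le\frac{C\Phi}{\gamma^3}.$$
Thus $N\le C\gamma^{-2}$. By the Cauchy–Schwarz inequality, $\sum\sqrt{D_t}\le\sqrt{N\Phi}$, and the recursion for $\omega_t$ gives
$$\sum\|d_t\|\le\frac8\gamma\big(\omega_{t_0}+2\sqrt{N\Phi}\big)\le\frac{C\sqrt\Phi}{\gamma^2}.$$
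Summing now over all steps,
$$\frac{T\Phi}{4\gamma}\le\sum\big(\|d_t\|\,\|r_t\|+\xi_t\big)\le C\Phi\gamma^{-7/2}.$$
Hence $\hat f_t\le\Phi/4$ after at most $C\gamma^{-5/2}$ iterations. By (16), one of the next $\lceil16/\gamma\rceil$ iterations has $\omega_t^2\le4\Phi/\gamma$, and there $\Phi_t\le\Phi/2$. □

### 5.3. Primal recovery

**Proposition 1.** *Let $\theta$ be the dual function of (1) with $\delta>0$. Assume the hypotheses of Theorem 1 and $s_1\le h/\eta$. Then $\|z_t-x^\star\|=O(\lambda^t)$, where $\lambda:=(1+\chi/44)^{-1/2}$.*

*Proof.* By (5), (10) and Theorem 1, $\|x(\pi_t)-x^\star\|\le B\lambda^t$ for some $B$. Enlarge $B$ so that $\|z_1-x^\star\|\le2B\lambda$. Step 3 preserves $s_t\le h/\eta$, so $\alpha_t\ge\eta$. If $\|z_t-x^\star\|\le2B\lambda^t$, then
$$\|z_{t+1}-x^\star\|\le2B(1-\alpha_t/2)\lambda^t\le2B\lambda^{t+1},$$
because $\lambda\ge1-\eta/2$. □

## 6. Limits to acceleration

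We now drop (9). Fix any color rule and a test, which is either (3) or the *ascent test* $\theta(\pi_t)>\theta(\hat\pi_t)$. Define the worst-case rate
$$\mathcal R:=\sup\ \limsup_{t\to\infty}\Delta_t^{1/t}.$$
The supremum runs over all $\mu$-strongly concave $\theta$ with $L$-Lipschitz gradient, in any dimension, and over all $(\hat\pi_1,w_1)$. Our examples have dimension at most four.

### 6.1. Quadratic examples

**Lemma 4.** *If $\ell\ge4$, then $\mathcal R\ge1$. If $\ell<4$, then $1-\mathcal R\le\min\{2(\gamma+\nu),\ 10\nu/\gamma\}$.*

*Proof.* For $\ell\ge4$, take $f(\pi)=\frac\ell2\pi^2$ on the line, with $\hat\pi_1=0\ne\pi_1$. If $|\hat\pi_t|\le|\pi_t|$, then $|\pi_{t+1}|\ge(\ell-3)|\pi_t|\ge|\pi_t|\ge|\hat\pi_{t+1}|$, whatever the outcome of the test. So $\Delta_t$ stays away from zero.

For $\ell<4$, take $f(\pi)=\frac\nu2\pi^2$. If $\hat\pi_1=0$, all steps are null and $d_{t+1}=(1-\eta-\nu)d_t$. This gives the first bound, which implies the second when $\nu>\gamma^2/4$.

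When $\nu\le\gamma^2/4$, the equation $\epsilon(\gamma-\epsilon)=\nu(1-\epsilon)$ has a root in $(0,2\nu/\gamma]$. Let $\pi_t=(1-\epsilon)^t$ and $\hat\pi_t=\pi_{t-1}$. Then $g_t=-(\gamma-\epsilon)d_t$, so this is a run of the algorithm in which all steps are serious. Hence $1-\mathcal R\le2\epsilon\le4\nu/\gamma$. □

### 6.2. Green spirals

The next construction builds on the planar cycles of [3] and is related to the planar spirals of [5]. Such an orbit has only a discrete choice of rotation angle, whereas the green test must be met with very little slack. We obtain a continuous parameter by adding a second harmonic. The function is then defined through its conjugate, as in [15].

Let $C_0:=10^4$ and $\Xi:=\nu+\gamma^2/\ell$.

**Proposition 2.** *Suppose that $\ell<4$, $0\le\epsilon\le\gamma/4$, $\gamma/2\le\sigma\le2\gamma$, and*
$$\sigma-\gamma+\tfrac32\epsilon\ge C_0\Xi. \tag{17}$$
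*Then there are a $\nu$-strongly convex function $f$ on $\mathbb R^4$, with $\ell$-Lipschitz gradient and minimum $0$, and points $\pi_t$ such that $f(\pi_t)=(1-\epsilon)^{2t}f(\pi_0)>0$. The vectors $d_t:=\pi_t-\pi_{t-1}$ are nonzero, satisfy $d_{t+1}=(1-\gamma)d_t-g_t$, and*
$$\rho_t\le(\sigma-\gamma+\epsilon-\epsilon\sigma)K_t,\qquad\sigma K_t\le\|g_t\|^2\le(\gamma^2+2\sigma)K_t. \tag{18}$$

*Proof.* By (17), $C_0\Xi\le\frac{11}8\gamma$. Hence $\nu\le\gamma<10^{-3}$. Put $\beta:=1-\gamma$ and $\lambda:=1-\epsilon$.

*The orbit.* Let $\psi:=360^\circ/N$, where $N\ge2$ is the least integer with $1-\cos\psi\le\sigma$, and let $\sigma_j:=1-\cos j\psi$ for $j=1,2$. Since $\sigma<2\cdot10^{-3}$,
$$\sigma_1\le\sigma\le\tfrac32\sigma_1,\qquad3.9\,\sigma_1\le\sigma_2\le4\sigma_1 .$$
Set $n_1:=1$. As $n_2$ goes from $0$ to $\frac1{16}$, the ratio $\sum n_j\sigma_j^2/\sum n_j\sigma_j$ goes from $\sigma_1$ to more than $\frac32\sigma_1$. Choose $n_2\in[0,\frac1{16}]$ such that
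$$\textstyle\sum_jn_j\sigma_j^2=\sigma\sum_jn_j\sigma_j. \tag{19}$$
Identify $\mathbb R^4$ with $\mathbb C^2$. Let $U:=\operatorname{diag}(e^{i\psi},e^{2i\psi})$, $\pi_0:=(1,\sqrt{n_2})$ and $\pi_t:=\lambda^tU^t\pi_0$.

With $\zeta_j:=\lambda e^{ij\psi}$, the recursion for $d_t$ holds exactly when $\nabla f(\pi_t)=G\pi_t$, where $G$ is diagonal with entries
$$G_j=(\beta-\zeta_j)(1-\zeta_j^{-1})=\epsilon(1-\beta/\lambda)+P\sigma_j-iQ\sin j\psi .$$
Here $P:=\lambda+\beta/\lambda\le2$ and $Q:=\lambda-\beta/\lambda\in(0,\gamma]$. The first term lies in $[0,\gamma^2]$, and $\sigma_j\le8\gamma$. Therefore $|G_j-\nu|\le19\gamma$.

*The key inequality.* Let $\ell':=\ell-\nu\ge\ell/2$, $y:=(G-\nu I)\pi_0$ and $p:=\pi_0-y/\ell'$. We claim that
$$M:=\langle y,p\rangle>0\qquad\text{and}\qquad\langle y,U^kp\rangle\le M\quad\text{for all }k. \tag{20}$$
We have $y_j\bar p_j=n_j(B_j-iQ\sin j\psi)$, where
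$$B_j:=\operatorname{Re}G_j-\nu-|G_j-\nu|^2/\ell'\ge P\sigma_j-722\,\Xi\ge P'\sigma_j,\qquad P':=P-1083\,\Xi/\sigma .$$
Moreover, by (17),
$$P\sigma-Q(2-\sigma)=2\big(\beta/\lambda-\lambda(1-\sigma)\big)\ge2\big(\sigma-\gamma+\tfrac32\epsilon\big)\ge2C_0\Xi .$$
Thus $P'\sigma\ge Q(2-\sigma)>0$. In particular, $M=\sum n_jB_j>0$.

Reduce the angle $\varphi=k\psi$ so that $|\varphi|\le180^\circ$. Then $M-\langle y,U^kp\rangle\ge P'X-Q|Y|$, where
$$X:=\textstyle\sum_jn_j\sigma_j(1-\cos j\varphi),\qquad Y:=\sum_jn_j\sin j\psi\,\sin j\varphi .$$
It remains to check that $X\ge\frac\sigma{2-\sigma}|Y|$. This is trivial for $\varphi=0$. For $|\varphi|=\psi$ it is an equality, by (19) and $\sin^2j\psi=\sigma_j(2-\sigma_j)$. For $|\varphi|\ge2\psi$ we have
$$1-\cos\varphi\ge\tan\psi\,|\sin\varphi|,\qquad|Y|\le(1+4n_2)\sin\psi\,|\sin\varphi|.$$
Hence $X\ge\frac45\sigma_1|Y|\ge\frac8{15}\sigma|Y|$, which suffices. This proves (20).

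*The function.* Define
$$\Gamma(y'):=\frac{\|y'\|^2}{2\ell'}+\frac1{2M}\Big(\max\big\{0,\ \max_k\langle y',U^kp\rangle\big\}\Big)^2,\qquad f:=\Gamma^*+\frac\nu2\|\cdot\|^2 .$$
The function $\Gamma$ is $(1/\ell')$-strongly convex, so $f$ is $\nu$-strongly convex with an $\ell$-Lipschitz gradient. Both functions are nonnegative, invariant under $U$, and positively homogeneous of degree two.

By (20), $\pi_0=y/\ell'+p\in\partial\Gamma(y)$. Therefore $\nabla f(\pi_0)=y+\nu\pi_0=G\pi_0$. Invariance and homogeneity give $\nabla f(\pi_t)=G\pi_t$ and $f(\pi_t)=\lambda^{2t}f(\pi_0)$.

*The bounds (18).* The $j$th component of $g_t$ is $\beta-\zeta_j$ times that of $d_t$. Hence
$$\rho_t=(\lambda\bar\sigma-\gamma+\epsilon)K_t,\qquad\|g_t\|^2=\big((\gamma-\epsilon)^2+2\beta\lambda\bar\sigma\big)K_t,$$
where $\bar\sigma$ is the mean of the $\sigma_j$ with weights $n_j|\zeta_j-1|^2=n_j(\epsilon^2+2\lambda\sigma_j)$. The mean with weights $n_j\sigma_j$ is $\sigma$, and by the Cauchy–Schwarz inequality the mean with weights $n_j$ is no larger. Thus $\frac23\sigma\le\bar\sigma\le\sigma$, and (18) follows. □

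### 6.3. The threshold

**Theorem 3.** *Let $\kappa\ge2$, and let $\mathcal R^\star$ be the infimum of $\mathcal R$ over all color rules. There is an absolute constant $C$ such that:*

*(i) for test (3) with $0\le\tau\le\frac14$,*
$$C^{-1}\big(\kappa^{-2/3}+\sqrt{\tau/\kappa}\big)\le1-\mathcal R^\star\le C\big(\kappa^{-2/3}+\sqrt{\tau/\kappa}\big);$$

*(ii) for test (3) with $-\frac14\le\tau<0$, $\ 1-\mathcal R^\star\le C/(|\tau|\kappa)$;*

*(iii) for the ascent test, $\ 1-\mathcal R^\star\le C/\kappa$.*

*Proof.* The left inequality in (i) follows from Corollary 1(i). For the other bounds, fix a color rule. By Lemma 4 we may assume $\ell<4$, so that $\nu<4/\kappa$.

[(i)] Let $\epsilon:=4\tau\gamma+2C_0\Xi$. If $\epsilon>\gamma/4$, Lemma 4 gives $1-\mathcal R\le2(\gamma+\nu)\le10\epsilon$.

Otherwise let $\sigma:=\gamma-\epsilon-2\tau\gamma\in[\gamma/2,\gamma]$. Then (17) holds with equality. Since $2\epsilon\ge\gamma^2$, (18) gives $\rho_t<-2\tau\gamma K_t\le-\tau\|g_t\|^2$. So the spiral of Proposition 2, with $\hat\pi_t=\pi_{t-1}$, is a run of VA($\tau$) in which every step is serious. Hence $1-\mathcal R\le2\epsilon$.

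Combining either case with Lemma 4,
$$1-\mathcal R\le C\min\Big\{\frac\nu\gamma,\ \tau\gamma+\nu+\frac{\gamma^2}\ell\Big\}\le C\Big(\sqrt{\tau\nu}+\nu+\big(\nu^2/\ell\big)^{1/3}\Big).$$
The claim follows because $\nu^2/\ell<4/\kappa^2$.

[(ii)] Suppose first that $C_0\Xi\le|\tau|\gamma/2$. Apply Proposition 2 with $\epsilon=0$ and $\sigma=(1+|\tau|/2)\gamma$. By (18), $\rho_t\le\frac12|\tau|\gamma K_t<|\tau|\,\|g_t\|^2$. All steps are serious and the algorithm cycles, so $\mathcal R\ge1$.

Otherwise either $\gamma<4C_0\nu/|\tau|$ or $\gamma>|\tau|\ell/(4C_0)$. The first bound of Lemma 4 settles the former case, and the second bound settles the latter.

[(iii)] Argue as in (ii), with $|\tau|$ replaced by $\frac14$. In the first case take $\epsilon>0$ arbitrarily small. Every step of the spiral is then an ascent, so again $\mathcal R\ge1$. □

We finish with the scope of these results. Theorem 3 concerns color rules and an arbitrary initial direction. It does not cover stepsizes computed from function values, such as the one used in [2]. For the green test with constant parameters, Theorems 2 and 3 place the exponent of $\kappa$ between $2/3$ and $5/6$, and we have not determined its exact value.
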